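# On Distribution-Free Learning with a Prior: Learnability, Mean VC Dimension and Tight Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner knows the prior from which a binary classifier is drawn and must predict well under every input distribution. We determine for which priors this is possible and how many examples it takes. We first compute the limiting optimal squared error exactly. It depends only on the probabilities with which pairs of inputs receive different labels, and it vanishes if and only if these probabilities make the input space totally bounded. We then introduce the mean VC dimension $V_\varepsilon$ of a prior at scale $\varepsilon$. Up to constant factors in $\varepsilon$, the sample complexity is $O(V_\varepsilon/\varepsilon)$, and this bound is accurate to within a factor $\log^2(1/\varepsilon)$ and an additive $O(1/\varepsilon)$. The squared logarithm is optimal: some priors are learned at rate $O(1/m)$ under every input distribution, although every $\varepsilon$-approximation of them has mean VC dimension $\Omega(\log^2(1/\varepsilon))$. Finally, when the input distribution may depend on the classifier, we characterize the optimal risk with no logarithmic loss.

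## 1 Introduction

In distribution-free PAC learning, the learner knows a class containing the ground-truth classifier. The class is learnable exactly when its VC dimension is finite (Blumer et al., 1989), and the optimal expected error is of the order of that dimension divided by the sample size (Haussler, Littlestone and Warmuth, 1994). In Bayesian practice the learner has a prior instead. Its support usually has infinite VC dimension, as it does for Gaussian process classifiers, and the classical theory then gives no guarantee.

One line of work on learning with a prior retains a VC assumption. Haussler, Kearns and Schapire (1994) bound the Bayes error by the VC dimension of the support divided by the sample size, and Li, Long and Srinivasan (2001) show that this is sharp for the worst prior. A second line fixes the input distribution and bounds the risk by information gain or rate–distortion functions (Haussler, Kearns and Schapire, 1994; Hafez-Kolahi et al., 2021; Xu and Raginsky, 2022). The closest work is that of Campi and Vidyasagar (2001), who define *distribution-free learnability with prior information* for arbitrary priors. For binary classifiers they prove that it is equivalent to *distribution-free dispersability*. Roughly, this asks that under every input distribution the classifiers can be divided into boundedly many cells of small average radius.

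Dispersability quantifies over all input distributions, so it is the counterpart of uniformly bounded metric entropy. To our knowledge, the counterpart of the VC theorem has remained open. Is there a criterion stated in terms of the prior alone? Is there a dimension that controls the sample complexity of every prior from both sides, and how accurately?

We answer these questions with the following results.

- We give an exact formula for the limiting squared error. It shows that learnability depends only on the pairwise marginals of the prior (Theorem 1).
- We bound the sample complexity of every prior above and below by its mean VC dimension, and also by a rate–distortion function that involves no input distribution (Theorem 2).
- We prove that the gap of order $\log^2(1/\varepsilon)$ in these bounds is optimal (Theorem 3).
- We characterize the risk when the input distribution is coupled with the classifier, and show that strictly fewer priors are then learnable (Theorem 4 and Example 1).

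The qualitative part of Theorem 1 has a relative in ergodic theory, where zero sequence entropy corresponds to precompact orbits (Kushnirenko, 1967; Huang and Ye, 2009). Kerr and Li (2009) connect such entropies with shattering. Those results are asymptotic, and our proofs do not use them. All proofs are in the Appendix.

## 2 Problem Formulation

Let $\mathcal X$ be a measurable space with measurable singletons. For a function $f$ and a set $S$, we write $f_S$ for the restriction of $f$ to $S$, and $|u-v|$ denotes Hamming distance. Logarithms are in base 2. We write $H$ for entropy, $I(\cdot\,;\cdot)$ for mutual information and $h$ for the binary entropy function. A class with at most one member has VC dimension $0$.

**Model of Nature.** A *prior* $\pi$ is the law of a jointly measurable random classifier $F:\mathcal X\to\{0,1\}$. Nature chooses an arbitrary distribution $P$ on $\mathcal X$. It then draws $x_1,\dots,x_m$ and a test input $x$ i.i.d. from $P$, independently of $F$. The choice of $P$ may depend on $\pi$ and on the learner. Section 3.4 also lets it depend on $F$.

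**Model of Learner.** The learner knows $\pi$ but not $P$. From the sample $(x_i,F(x_i))_{i\le m}$ it produces an arbitrary predictor $\hat f$.

**Performance Metrics.** The optimal classification error and the optimal squared error are
$$
R_m:=\inf_{\rm learner}\ \sup_P\ \Pr\big(\hat f(x)\ne F(x)\big),\qquad
Q_m:=\inf_{\rm learner}\ \sup_P\ \mathbb E\big(\hat f(x)-F(x)\big)^2 ,
$$
where $\hat f$ takes values in $\{0,1\}$ and $[0,1]$ respectively. The *sample complexity* is $m(\varepsilon):=\min\{m\ge0:R_m\le\varepsilon\}$, with $\min\emptyset=\infty$. The prior is *learnable* if $R_m\to0$. Since errors are bounded, this is equivalent to convergence of the error to zero in probability, uniformly over $P$, which is the notion of Campi and Vidyasagar.

## 3 Optimal Risks, Learnability, and Sample Complexity

### 3.1 Optimal Learner and Leave-One-Out Error

For a finite set $S$, let
$$
\mu(x\mid S):=\Pr(F(x)=1\mid F_S),\qquad b(x\mid S):=\mathbb E\min\{\mu(x\mid S),\,1-\mu(x\mid S)\}.
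$$
Thus $b(x\mid S)$ is the least error achievable at $x$ from the labels on $S$, and it does not increase as $S$ grows.

Because the inputs are independent of $F$, the posterior does not involve $P$. The posterior majority is therefore optimal for classification under every $P$ at once, and the posterior mean is optimal for squared error. Since $\mu(1-\mu)\le\min\{\mu,1-\mu\}\le2\mu(1-\mu)$,
$$
Q_m\le R_m\le 2Q_m. \tag{1}
$$

Define the total leave-one-out error and its maximum by
$$
D(S):=\sum_{x\in S}b(x\mid S\setminus\{x\}),\qquad D_n:=\sup_{|S|\le n}D(S).
$$
The standard leave-one-out argument (Haussler, Littlestone and Warmuth, 1994) reduces the risk to these quantities.

**Lemma 1.** *For every prior and every $m\ge0$,*
$$
\frac{D_{m+1}-1/2}{3(m+1)}\le R_m\le\frac{D_{m+1}}{m+1}.
$$

The quantity $D_n$ is itself an error of the optimal learner. The next two sections relate it to the structure of the prior.

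### 3.2 Limiting Risk and Learnability

The prior induces a pseudometric on inputs,
$$
\rho(x,x'):=\Pr\big(F(x)\ne F(x')\big).
$$
A set is *$r$-separated* if its points are pairwise more than $r$ apart. Let
$$
\beta:=\inf\{r>0:\ \text{the $r$-separated subsets of $\mathcal X$ have bounded size}\}.
$$
Then $\beta=0$ exactly when $(\mathcal X,\rho)$ is totally bounded.

Consider the *averaging learner*, which is ordinary kriging with nonnegative weights. At $x$ it predicts $\sum_i w_iF(x_i)$, where the probability vector $w$ minimizes
$$
\sum_i w_i\,\rho(x,x_i)-\frac12\sum_{i,j}w_iw_j\,\rho(x_i,x_j). \tag{2}
$$
It uses nothing about the prior except $\rho$.

**Theorem 1.** *For every prior, $Q_m\ge\beta/2$ for all $m$, and*
$$
\lim_{m\to\infty}Q_m=\beta/2 .
$$
*The averaging learner attains this limit. Consequently $\beta/2\le\lim_m R_m\le\beta$.*

Correlations among three or more labels can therefore speed up learning, but they cannot lower the limiting worst-case squared error.

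### 3.3 Sample Complexity Bounds from the Mean VC Dimension

A *grading* on a set $W$ is a function $d:\{0,1\}^W\to\{0,1,\dots,\infty\}$ such that
$$
\mathrm{VC}\big(\{g:d(g)\le k\}\big)\le k\qquad\text{for every integer }k\ge0 .
$$
It assigns each classifier its level in a nested family of VC classes.

For finite $W\subseteq\mathcal X$, an *$\varepsilon$-approximation on $W$* is a random $G\in\{0,1\}^W$, coupled with $F_W$, such that
$$
\Pr\big(G(x)\ne F(x)\big)\le\varepsilon\qquad\text{for every }x\in W .
$$
The *mean VC dimension* and the *uniform rate–distortion function* of the prior are
$$
V_\varepsilon:=\sup_W\ \inf_{G,\,d}\ \mathbb E\,d(G),\qquad
I_\varepsilon:=\sup_W\ \min_{G}\ I(F_W;G).
$$
Here $W$ ranges over finite sets, $G$ over $\varepsilon$-approximations on $W$, and $d$ over gradings on $W$. Neither definition mentions a learner or an input distribution. If $\pi$ is carried by a class of VC dimension $k$, then $V_\varepsilon\le k$ at every scale.

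**Theorem 2.** *For every prior and every $\varepsilon\in(0,1/2]$:*

1. $m(20\varepsilon)\le V_\varepsilon/\varepsilon$;
2. $V_{4\varepsilon}\le 3I_\varepsilon$;
3. $I_\varepsilon\le 9\big(1+\varepsilon\,m(\varepsilon)\big)\log^2(1/\varepsilon)$.

*In particular,*
$$
\frac1\varepsilon\left(\frac{V_{4\varepsilon}}{27\log^2(1/\varepsilon)}-1\right)\ \le\ m(\varepsilon)\ \le\ \frac{20\,V_{\varepsilon/20}}{\varepsilon}. \tag{3}
$$

**Corollary 1.** *The following are equivalent: the prior is learnable; $(\mathcal X,\rho)$ is totally bounded; $V_\varepsilon<\infty$ for all $\varepsilon>0$; $I_\varepsilon<\infty$ for all $\varepsilon>0$.*

Independent fair labels attain the upper bound in (3), up to a constant (Example 2). For the lower bound, Sauer's lemma might suggest that a single logarithm should suffice. The next theorem shows that both logarithms are needed.

**Theorem 3.** *There are absolute constants $C,c,\varepsilon_0>0$ with the following property. For every $\varepsilon\le\varepsilon_0$ and every integer $q\ge1$, some prior on a finite domain satisfies*
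$$
R_m\le\frac{Cq}{m+1}\quad\text{for all }m,\qquad V_\varepsilon\ge c\,q\log^2(1/\varepsilon).
$$

By part 2 of Theorem 2, the same priors show that part 3 is optimal. Thus any analysis that approximates the classifier and then pays for the VC dimension or the information content of the approximation can overestimate the sample complexity by a factor of order $\log^2(1/\varepsilon)$.

The prior in Theorem 3 is built from $\Theta(\log(1/\varepsilon))$ random sets of geometrically decreasing sizes. Each set carries $\Theta(\log(1/\varepsilon))$ bits and can be recognized from a constant number of its points. For any fixed set of inputs, the expected number of inputs lying in unrecognized sets is bounded. The bits are also copied into a short window at a random location, and this forces a large VC dimension.

### 3.4 Input Distributions Coupled with the Classifier

Now let Nature choose $P$ after seeing $F$. To avoid measurability questions, assume in this section that $\mathcal X$ is countable. Let $\mathrm{err}(f,P)$ be a learner's expected classification error from $m$ examples when the classifier is $f$. Define
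$$
R^{\rm c}_m:=\inf_{\rm learner}\mathbb E\,\sup_P\mathrm{err}(F,P),\qquad
\Phi_m:=\inf_d\ \mathbb E\min\Big\{1,\frac{d(F)}{m+1}\Big\},
$$
where $d$ ranges over Borel gradings on $\mathcal X$.

**Theorem 4.** *For every prior and every $m\ge0$,*
$$
\frac16\Big(\Phi_m-\frac1{m+1}\Big)\le R^{\rm c}_m\le\Phi_m .
$$
*In particular, $R^{\rm c}_m\to0$ if and only if $\pi$ is carried by a countable union of VC classes.*

The last statement is an almost-sure version of the characterization of nonuniform learnability by Benedek and Itai (1994). Theorems 2 and 4 together show what independence of the inputs provides. With it, we may grade an approximation of $F$. Without it, we must grade $F$ itself.

### 3.5 Examples and Comparison with the VC Dimension

**Example 1.** Let $\mathcal X=\{1,2,\dots\}$, and let the labels be independent with $\Pr(F(i)=1)=i^{-1/2}$. Then $D_n=\Theta(\sqrt n)$, so $R_m=\Theta(m^{-1/2})$.

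Every labeling of the first $n$ inputs has probability $e^{-\Omega(\sqrt n)}$, whereas a VC class realizes only polynomially many of them. Hence every VC class has prior mass zero. A learnable prior therefore need not become a VC class after discarding unlikely classifiers. Moreover $\Phi_m=1$, so this prior is not learnable with coupled inputs.

**Example 2.** Let $\mathcal X=\mathbb F_2^k\setminus\{0\}$ with $k\ge2$. Compare a uniformly random linear function with independent fair labels. Both priors put all distinct inputs at distance $1/2$.

The first has $V_\varepsilon\le k$, so $m(\varepsilon)\le20k/\varepsilon$. The second has $V_\varepsilon\le2^k-1$ and $D_n=\min\{n,2^k-1\}/2$, so $m(\varepsilon)=\Theta(2^k/\varepsilon)$ for $\varepsilon<1/12$. The pseudometric decides learnability but does not determine the sample complexity.

**Example 3.** Let $F(x)=\mathbf 1\{g(x)\ge0\}$, where $g$ is a jointly measurable centered Gaussian process of unit variance. Then $\rho(x,x')$ is proportional to the angle between $g(x)$ and $g(x')$ in $L^2$. The prior is learnable exactly when $\{g(x):x\in\mathcal X\}$ is relatively compact in $L^2$. For the squared-exponential covariance, it is learnable on every bounded subset of $\mathbb R^k$, and $\beta=1/2$ on every unbounded one.

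## 4 Concluding Remarks

Distribution-free learning with a prior has a VC-type theory. Pairwise disagreement probabilities decide learnability, and the mean VC dimension determines the sample complexity to within an optimal squared logarithm.

The first criterion is often easy to check, because it needs only second moments of the prior. The mean VC dimension may be hard to compute, and we make no claim of computational efficiency. We have assumed noiseless binary labels and a correctly specified prior, and we have not optimized the constants.

# Appendix

## A Summary of Notations

| Notation | Description |
|---|---|
| $F,\ \pi,\ P$ | Random classifier, its law, and the input distribution |
| $R_m,\ Q_m,\ m(\varepsilon)$ | Optimal classification error, optimal squared error, sample complexity |
| $b(x\mid S)$ | Bayes error at $x$ given the labels on $S$ |
| $D(S),\ D_n$ | Total leave-one-out error, and its supremum over sets of size at most $n$ |
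| $\rho,\ \beta$ | Disagreement pseudometric and its critical separation |
| $d,\ V_\varepsilon,\ I_\varepsilon$ | A grading, the mean VC dimension, the uniform rate–distortion function |
| $R^{\rm c}_m$ | Optimal error with coupled inputs |

## B Leave-One-Out Bounds

**Proof of Lemma 1.** Draw $m+1$ inputs from $P$, and let $S$ be their set of distinct values. By exchangeability, the risk of the posterior majority is the expected average of its $m+1$ leave-one-out errors. A repeated input contributes zero, and any other input contributes its term in $D(S)$. This proves the upper bound.

For the lower bound, take $S$ with $1\le|S|\le m+1$ and fix $x_0\in S$. Give mass $1/(m+1)$ to every other point of $S$, and the remaining mass to $x_0$. Each $x\in S\setminus\{x_0\}$ is both the test input and absent from the sample with probability
$$
\frac1{m+1}\Big(1-\frac1{m+1}\Big)^m\ge\frac1{3(m+1)} .
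$$
On that event the error is at least $b(x\mid S\setminus\{x\})$. The omitted term of $D(S)$ is at most $1/2$. $\square$

The next lemma extends the density bound for one-inclusion graphs to gradings and to approximations. Part (a) adapts the shifting proof of Haussler (1995).

**Lemma 2.** *Let $S\subseteq W$ be finite.*

*(a) If $d$ is a grading on $S$, then every $U\subseteq\{0,1\}^S$ spans at most $\sum_{u\in U}d(u)$ edges of the Boolean cube.*

*(b) If $d$ is a grading on $W$ and $G\in\{0,1\}^W$ is coupled with $F_S$ in any way, then*
$$
D(S)\le10\,\mathbb E\big[d(G)+|F_S-G_S|\big].
$$

**Proof.** (a) The down-shift in coordinate $i$ changes $u_i$ from $1$ to $0$ whenever the resulting vector is not already in the family. It preserves cardinality, does not decrease the number of edges, and creates no new shattered set (Haussler, 1995). It also preserves inclusion between families, as one checks on each edge in direction $i$.

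Let $U_k:=\{u\in U:d(u)\le k\}$. Apply the same shifts to $U$ and to the finitely many distinct families $U_k$ until none changes. This yields down-closed families $U_k^*\subseteq U^*$. The support of any member of $U_k^*$ is shattered by $U_k^*$, hence by $U_k$, and so has size at most $k$. Writing $|u|$ for the number of ones in $u$, we get
$$
\#\{u\in U^*:|u|>k\}\le|U|-|U_k|=\#\{u\in U:d(u)>k\}.
$$
Summing over $k\ge0$ gives $\sum_{u\in U^*}|u|\le\sum_{u\in U}d(u)$. The left side is the number of edges of the down-closed family $U^*$.

(b) For $u\in\{0,1\}^S$, put
$$
d'(u):=10\min_{g\in\{0,1\}^W}\big\{d(g)+|u-g_S|\big\}.
$$
We check that $d'$ is a grading. Its finite values are multiples of $10$, so it suffices to consider the classes $\{d'\le10k\}$. For $k=0$ the class has at most one member. For $k\ge1$, each member differs in at most $k$ places from a member of a class of VC dimension at most $k$. By Sauer's lemma, the number of labelings it realizes on any $10k$ points is at most
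$$
\Big(\sum_{i\le k}\tbinom{10k}{i}\Big)^2\le(10e)^{2k}<2^{10k}.
$$
So $d'$ is a grading.

Let $w(u):=\Pr(F_S=u)$. The error $b(x\mid S\setminus\{x\})$ is the sum of $\min\{w(u),w(v)\}$ over the edges $uv$ in direction $x$. Applying (a) to the level sets of $w$,
$$
D(S)=\int_0^\infty\#\{\text{edges spanned by }\{w>t\}\}\,dt
\le\int_0^\infty\sum_{u:\,w(u)>t}d'(u)\,dt=\mathbb E\,d'(F_S).
$$
Taking $g=G$ in the definition of $d'$ finishes the proof. $\square$

## C Proof of Theorem 1

**Upper bound.** For a probability vector $w$ and real numbers $y,y_i$,
$$
\Big(y-\sum_iw_iy_i\Big)^2=\sum_iw_i(y-y_i)^2-\frac12\sum_{i,j}w_iw_j(y_i-y_j)^2 .
$$
Hence (2) is the expected squared error of the weights $w$, given the inputs.

Fix $\xi>0$. Choose an integer $k\ge1/\xi$ such that no $k+1$ points are $(\beta+\xi)$-separated. Given any inputs $x_1,\dots,x_{m+1}$, color the pair $\{i,j\}$ by $\lfloor\rho(x_i,x_j)/\xi\rfloor$. By Ramsey's theorem there is $M=M(k,\xi)$ such that any $M$ indices contain a monochromatic set of size $k+1$. Remove such sets one at a time until fewer than $M$ indices remain.

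Within a removed set, all distances lie in an interval $[a,a+\xi)$ with $a\le\min\{1,\beta+\xi\}$. Predicting one member with uniform weights on the other $k$ has expected squared error at most
$$
a+\xi-\frac12\Big(1-\frac1k\Big)a=\frac a2+\frac a{2k}+\xi\le\frac\beta2+2\xi .
$$
The averaging learner does at least as well, and its error at each remaining index is at most $1$. By exchangeability, its risk under every $P$ is at most $\beta/2+2\xi+M/(m+1)$. Let $m\to\infty$ and then $\xi\to0$.

**Lower bound.** We pass to an exchangeable limit, in the manner of the subsequence principle (Aldous, 1977). We use the following theorem of Ryll-Nardzewski (1957). If all increasing tuples of equal length from an infinite binary random sequence have the same law, then the sequence is conditionally i.i.d. Bernoulli$(\theta)$ given a random $\theta\in[0,1]$.

Assume $\beta>0$ and fix $r\in(0,\beta)$. There are arbitrarily large $r$-separated sets. Given $j$, take a sufficiently large one and order it. For each $i\le j$, color its increasing $i$-tuples by the law of their labels, with all probabilities rounded down to multiples of $1/j$. Applying Ramsey's theorem for $i=1,\dots,j$ gives points $x^j_1,\dots,x^j_j$ among which all increasing tuples of equal length have the same color.

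Extend $(F(x^j_1),\dots,F(x^j_j))$ by zeros to an infinite sequence. Along a subsequence of $j$, all finite-dimensional laws converge to those of a binary sequence $(Y_i)$. This sequence satisfies the hypothesis of Ryll-Nardzewski's theorem, and
$$
2\,\mathbb E\,\theta(1-\theta)=\Pr(Y_1\ne Y_2)\ge r .
$$
For every finite $T$ and $i\notin T$, it follows that
$$
\mathbb E\,\mathrm{Var}(Y_i\mid Y_T)\ge\mathbb E\,\mathrm{Var}(Y_i\mid Y_T,\theta)\ge r/2 .
$$
The left side is continuous in the law of $(Y_i,Y_T)$, because it is a finite sum of terms $ww'/(w+w')$ in the probabilities of labelings.

Fix $m$ and $n$, and let $P$ be uniform on $x^j_1,\dots,x^j_n$. The test input is absent from the sample with probability $(1-1/n)^m$. Letting $j\to\infty$ along the subsequence gives $Q_m\ge(1-1/n)^m\,r/2$. Now let $n\to\infty$ and $r\to\beta$. The statement about $R_m$ follows from (1). $\square$

## D Proof of Theorem 2

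**Part 1.** Apply Lemma 2(b) with $W=S$. Every $\varepsilon$-approximation on $S$ has $\mathbb E|F_S-G|\le\varepsilon|S|$, so $D(S)\le10(V_\varepsilon+\varepsilon|S|)$. By Lemma 1,
$$
R_m\le10\Big(\frac{V_\varepsilon}{m+1}+\varepsilon\Big).
$$
This is at most $20\varepsilon$ for $m=\lfloor V_\varepsilon/\varepsilon\rfloor$.

**Part 2.** We turn an approximation of small mutual information into one of small entropy by revealing labels one at a time. Conditioning on coordinates with an entropy potential is a familiar device (see, e.g., Raghavendra and Tan, 2012). Here a label is revealed only if a constant share of its entropy is information about the approximation.

We need the inequality
$$
h(a/4)\le\tfrac23\,h(a)\qquad(0<a\le1/2). \tag{4}
$$
To prove it, put $u=\log(1/a)\ge1$. The bound $h(p)\le p\log(e/p)$ gives $h(a/4)\le\frac a4(u+3.5)$. Concavity gives $(1-a)\log\frac1{1-a}\ge a$, so $h(a)\ge a(u+1)$. The ratio is at most $4.5/8<2/3$.

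Fix a finite $W$ and an $\varepsilon$-approximation $G$ with $I(F_W;G)\le I_\varepsilon$. We build a decision tree that queries labels of $F$. Identify a node $z$ with the event of reaching it, and set
$$
a_z(x):=\min_{y\in\{0,1\}}\Pr(F(x)\ne y\mid z),\qquad c_z(x):=\Pr(F(x)\ne G(x)\mid z).
$$
If some $x\in W$ has $a_z(x)>4c_z(x)$, query one such point $x_z$. Otherwise $z$ is a leaf. A point already queried has $a_z(x)=0$, so the tree is finite.

At an internal node, $H(F(x_z)\mid z)=h(a_z(x_z))$. By Fano's inequality and (4),
$$
H(F(x_z)\mid G,z)\le h(c_z(x_z))\le\tfrac23\,h(a_z(x_z)).
$$
Therefore $H(F(x_z)\mid z)\le3\,I(F(x_z);G\mid z)$. Let $Z$ be the leaf reached, which is a function of $F_W$. The chain rule, with sums over internal nodes, gives
$$
H(Z)=\sum_z\Pr(z)\,H(F(x_z)\mid z)\le3\sum_z\Pr(z)\,I(F(x_z);G\mid z)=3\,I(Z;G)\le3I_\varepsilon .
$$

Let $G'$ be the posterior majority given $Z$. For every $x\in W$, the stopping rule gives
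$$
\Pr(G'(x)\ne F(x))=\mathbb E\,a_Z(x)\le4\,\mathbb E\,c_Z(x)\le4\varepsilon .
$$
Put $d(g):=\lfloor\log(1/\Pr(G'=g))\rfloor$, with value $\infty$ when the probability is zero. The class $\{d\le k\}$ has fewer than $2^{k+1}$ members, so $d$ is a grading. Finally, $\mathbb E\,d(G')\le H(G')\le H(Z)\le3I_\varepsilon$.

**Part 3.** Assume that $m=m(\varepsilon)$ is finite, and put $\Delta:=3(1+\varepsilon m)$. Lemma 1 gives $D_{m+1}\le\frac12+3(m+1)\varepsilon\le\Delta$.

We first bound $H(F_T)$ for any set $T$ of at most $m$ points. The argument uses the chain rule as in Haussler, Kearns and Schapire (1994). A similar summation of leave-one-out bounds appears in Wu et al. (2023).

List $T$ in uniformly random order $x_1,x_2,\dots$. Given the set of the first $t$ points, $x_t$ is uniform in that set, so
$$
\mathbb E\,b(x_t\mid\{x_1,\dots,x_{t-1}\})\le\Delta/t .
$$
The expected conditional entropy of the $t$-th label is always at most $1$. For $2\Delta<t\le m$, concavity of $h$ bounds it by
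$$
h(\Delta/t)\le\frac\Delta t\log\frac{et}\Delta\le\frac\Delta t\log\frac1\varepsilon ,
$$
where we used $m/\Delta\le1/(3\varepsilon)$. If this range of $t$ is nonempty, the sum of $1/t$ over it is at most $\ln(m/\Delta)\le\log(1/\varepsilon)$. Hence
$$
H(F_T)\le2\Delta+\Delta\log^2(1/\varepsilon)\le3\Delta\log^2(1/\varepsilon). \tag{5}
$$

Now fix a finite $W$. Since $R_m\le\varepsilon$, for every distribution $P$ on $W$ there is a set $T\subseteq W$ with $|T|\le m$ and $\mathbb E_{x\sim P}\,b(x\mid T)\le\varepsilon$. By the minimax theorem for finite games, there is a random such set $T$ with
$$
\mathbb E_T\,b(x\mid T)\le\varepsilon\qquad\text{for every }x\in W .
$$
Draw $T$ independently of $F$, and let $G$ be the posterior majority given $(T,F_T)$. Then $G$ is an $\varepsilon$-approximation on $W$, and
$$
I(F_W;G)\le I(F_W;T,F_T)=H(F_T\mid T).
$$
The claim follows from (5). Inequality (3) and Corollary 1 follow by combining the three parts with Theorem 1. $\square$

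## E Proof of Theorem 3

Let $n$ be the largest power of two with $n\le1/\varepsilon$. We take $\varepsilon_0$ small enough that $n$ exceeds all the absolute constants needed below. Set
$$
K:=\Big\lfloor\frac{\log n}{20}\Big\rfloor,\qquad B:=n^5,\qquad v:=(K-1)\log B,\qquad p_k:=2^{-k}n^{-0.9}\quad(1\le k\le K).
$$
Then $v=\Theta(\log^2n)$, $p_K\ge n^{-0.95}$ and $\sum_kp_k\le n^{-0.9}$. We first work on $\mathbb Z_n$, where a *window* is a set of $v$ cyclically consecutive points.

**Step 1: families of sets.** There are sets $A_{k,j}\subseteq\mathbb Z_n$, for $1\le k\le K$ and $0\le j<B$, with the following properties.

- **(P1)** Each set has at most $2n^{0.1}$ points.
- **(P2)** Two sets with different index pairs share at most $14$ points. Each set shares at most $14$ points with each window.
- **(P3)** For every $k$, all $x\ne y$, and a uniform index $J$,
$$
|\Pr(x\in A_{k,J})-p_k|\le n^{-2},\qquad|\Pr(x,y\in A_{k,J})-p_k^2|\le n^{-2}.
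$$

To see this, put each point in each $A_{k,j}$ independently with probability $p_k$. By Chernoff's bound, (P1) fails with probability at most $KB\,e^{-\Omega(n^{0.1})}$. Property (P2) fails with probability at most
$$
(KB)^2\,(n\cdot n^{-1.8})^{15}+KBn\,(vn^{-0.9})^{15}=o(1).
$$
By Hoeffding's inequality, each of the $O(Kn^2)$ conditions in (P3) fails with probability at most $2e^{-2n}$. We fix sets having all three properties.

**Step 2: the prior.** Draw $J_1,\dots,J_K$ independently and uniformly from $\{0,\dots,B-1\}$. Call $A_k:=A_{k,J_k}$ the *chosen* sets, and let $\Lambda$ be the window starting at $J_1\bmod n$.

- Outside $\Lambda$, let $F$ be the indicator of $A_1\cup\dots\cup A_K$.
- On $\Lambda$, let $F$ list the $v$ binary digits of $J_2,\dots,J_K$.

Let $\mathcal E$ be the event that every $A_{k,j}$ meets at most $9$ chosen sets. Fix one set $A$ from the families. The events $A\cap A_k\ne\emptyset$ are independent over $k$. By (P1) and (P3), their probabilities sum to at most $\sum_k2p_k|A|\le4n^{-0.8}$. Hence
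$$
\Pr(\mathcal E^{\rm c})\le KB\,(4n^{-0.8})^{10}\le1/n .
$$
On $\mathcal E$, property (P2) shows that a set that was not chosen contains at most $9\cdot14+14=140$ points labeled $1$.

**Step 3: the leave-one-out error is bounded.** Fix any nonempty $S\subseteq\mathbb Z_n$, and let $s=|S|$. We predict $F(x)$ from $F_{S\setminus\{x\}}$ by the following rule. Call $(k,j)$ *certified* if $A_{k,j}$ contains more than $140$ observed points labeled $1$. If each level $k$ has exactly one certified pair, predict with the classifier that those indices define. Otherwise, predict with the indicator of the union of the certified sets. The Bayes rule is at least as good at every $x$, so $D(S)$ is at most the expected number of $x\in S$ at which this rule errs.

Put $N_k:=|A_k\cap S|$ and $\tau:=156$. On $\mathcal E$, only chosen sets are certified. If $N_k\ge\tau$, then $A_k$ is certified whichever point is left out, because at least $156-1-14=141$ of its observed points lie outside $\Lambda$. So on $\mathcal E$:

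- an error outside $\Lambda$ can occur only at a point of some $A_k$ with $N_k<\tau$;
- an error inside $\Lambda$ can occur only if $N_k<\tau$ for some $k$.

Off $\mathcal E$ there are at most $n$ errors. Therefore
$$
D(S)\le1+\sum_k\mathbb E\big[N_k\mathbf 1\{N_k<\tau\}\big]+\mathbb E\big[|\Lambda\cap S|\,\mathbf 1\{\min_kN_k<\tau\}\big]. \tag{6}
$$

Let $\lambda_k:=p_ks$. By (P3), $\lambda_k/2\le\mathbb EN_k\le2\lambda_k$, and the membership indicators of two distinct points have covariance at most $3n^{-2}$. Thus $\mathrm{Var}\,N_k\le2\lambda_k+3s^2/n^2\le3\lambda_k$. Chebyshev's inequality gives
$$
\Pr(N_k<\tau)\le\frac{3\lambda_k}{(\lambda_k/4)^2}=\frac{48}{\lambda_k}\qquad\text{whenever }\lambda_k\ge4\tau. \tag{7}
$$
The $\lambda_k$ form a geometric sequence with ratio $1/2$. The sum in (6) is therefore at most
$$
\sum_{k:\,\lambda_k<4\tau}2\lambda_k+\sum_{k:\,\lambda_k\ge4\tau}\frac{48\tau}{\lambda_k}\le16\tau+24 .
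$$

For the last term of (6), note that the start of $\Lambda$ is uniform on $\mathbb Z_n$. If $s\le n/v$, the term is at most $\mathbb E|\Lambda\cap S|=vs/n\le1$. If $s>n/v$, then $\lambda_k\ge n^{0.05}/v\ge4\tau$ for all $k$. In that case (7) bounds the term by
$$
v\sum_k\frac{48}{\lambda_k}\le96\,v^2n^{-0.05}\le1 .
$$
We conclude that $D(S)\le C:=16\tau+26$ for every $S$.

Now take $q$ disjoint copies of $\mathbb Z_n$ and label them independently by this prior. The quantity $D$ is additive over independent copies, so $D_{m+1}\le Cq$. Lemma 1 gives $R_m\le Cq/(m+1)$.

**Step 4: the mean VC dimension is large.** Let $W$ be the whole domain. Take any $\varepsilon$-approximation $G$ and any grading $d$ on $W$. Then
$$
\mathbb E|F_W-G|\le qn\varepsilon\le q .
$$
Extend the coupling of $F$ and $G$ to include the indices that generate $F$, and condition on the index $J_1$ of every copy. The union $S$ of the $q$ windows is then fixed, and $F_S$ is uniform on $\{0,1\}^S$. Under this conditional law, $D(S)=qv/2$. Apply Lemma 2(b) to the conditional law and average over the conditioning:
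$$
\frac{qv}2\le10\big(\mathbb E\,d(G)+q\big).
$$
Hence $V_\varepsilon\ge q(v/20-1)\ge c\,q\log^2(1/\varepsilon)$. $\square$

## F Proof of Theorem 4

**Upper bound.** Fix a Borel grading $d$. For finite $S$, the function $d_S(u):=\min\{d(f):f_S=u\}$ is a grading on $S$. By Lemma 2(a), any collection of edges of $\{0,1\}^S$ with vertex set $U$ has at most $\sum_{u\in U}d_S(u)$ members. Hall's theorem therefore assigns every edge to one of its endpoints so that each $u$ receives at most $d_S(u)$ edges. Fix one such assignment for every $S$.

We use the corresponding one-inclusion learner. If the test input occurs in the sample, the learner copies its label. Otherwise, let $S$ consist of the sample inputs and the test input. The observed labels determine an edge of $\{0,1\}^S$, and the learner follows the endpoint to which that edge was *not* assigned.

With true classifier $f$, this learner errs only on edges assigned to $f_S$. It therefore makes at most $d(f)$ leave-one-out errors on any $m+1$ inputs. By exchangeability, $\mathrm{err}(f,P)\le\min\{1,d(f)/(m+1)\}$ for every $P$.

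**Lower bound.** Fix a learner and put $r(f):=\sup_P\mathrm{err}(f,P)$. For each $P$, the map $f\mapsto\mathrm{err}(f,P)$ is continuous in the product topology, so $r$ is Borel.

Suppose a class shatters $k+1$ points, where $1\le k\le m+1$. Put mass $1/(m+1)$ on each of $k$ of these points and the remaining mass on the last. Choose one member of the class for each labeling of the points, and average over these members. An unobserved label is then a fair bit, so the average error is at least
$$
\frac k{2(m+1)}\Big(1-\frac1{m+1}\Big)^m\ge\frac k{6(m+1)} .
$$
Hence the class $\{f:r(f)<k/(6(m+1))\}$ has VC dimension at most $k$. It follows that
$$
d(f):=\begin{cases}1+\lfloor6(m+1)\,r(f)\rfloor,&r(f)<1/6,\\ \infty,&r(f)\ge1/6\end{cases}
$$
is a Borel grading. It satisfies $\min\{1,d(f)/(m+1)\}\le\frac1{m+1}+6r(f)$. Taking expectations and then the infimum over learners gives $\Phi_m\le\frac1{m+1}+6R^{\rm c}_m$.

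**The learnability criterion.** By the two bounds, $R^{\rm c}_m\to0$ if and only if $\Phi_m\to0$. If $\Phi_m\to0$, there are gradings $d_m$ with $\Pr(d_m(F)\le m)\to1$. The union of the VC classes $\{d_m\le m\}$ then has prior mass one.

Conversely, suppose that countably many VC classes carry $\pi$. Finite unions and closures of VC classes are VC classes, so we may take these classes to be closed and increasing, $\mathcal H_1\subseteq\mathcal H_2\subseteq\cdots$. Put $d(f):=j+\mathrm{VC}(\mathcal H_j)$ for the least $j$ with $f\in\mathcal H_j$, and $d(f):=\infty$ if there is none. This is a Borel grading, and $d(F)$ is finite almost surely. Dominated convergence gives $\Phi_m\to0$. $\square$
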